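# Optimal rates for stopping Bayesian optimization by the gap of expected minimum simple regrets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) saves evaluations only if it is stopped in time. Ishibashi et al. (2023) stop it when an upper bound on the one-step change of the posterior expected minimum, called the gap, becomes small. They show that their bound vanishes for one acquisition function, under stability assumptions and without a rate. We derive a sharp closed-form bound that holds for all data, refine it by sampling, and determine how fast the gap decays. Under Thompson sampling, the expected sum of the first $T$ gaps is $O(\log^3T)$ for every Hölder continuous kernel in every dimension. Under an arbitrary acquisition function, this sum is at most $\sqrt T$, and a threshold $\varepsilon$ is reached after $O(\varepsilon^{-2/3})$ evaluations in expectation. The first rate is optimal up to logarithmic factors, and the other two are optimal up to constants.

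## 1 INTRODUCTION

This paper determines how quickly the gap of expected minimum simple regrets decreases during BO. The gap measures how far one evaluation moves the posterior expectation of the optimal value. Ishibashi et al. (2023) bounded it through a Kullback–Leibler (KL) divergence and used the bound as a stopping criterion. Their criterion can be paired with any acquisition function, but their convergence theorem covers only GP-LCB and does not say how long the search lasts.

We make the following contributions.

1: We give a closed-form bound on the gap that has no failure probability and can hold with equality. It converges to zero almost surely for every acquisition function. We also bound its sum on arbitrary bounded data.

2: We prove that the expected cumulative gap under Thompson sampling is $O(\log^3T)$. The kernel need not be stationary or differentiable, and the maximum information gain does not enter. A polylogarithmic bound also holds for every acquisition function with $\tilde O(\sqrt T)$ expected regret.

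3: We prove that a sampled refinement of the bound stops after $O(\varepsilon^{-2/3})$ expected evaluations for every acquisition function. This improves to $\tilde O(\varepsilon^{-1/2})$ in the two cases just mentioned.

4: We prove lower bounds for the gap itself, so no other valid upper bound can improve these exponents.

## 2 BAYESIAN OPTIMIZATION

We minimize $f$ on a compact set $\Theta\subset[0,1]^d$. The surrogate is a Gaussian process (GP) with continuous mean $m$ and kernel $k$. Let $\mathcal H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and put $\psi_\theta=k(\cdot,\theta)$. We assume that, for some $L\ge1$ and $\alpha\in(0,1]$,
$$\|\psi_\theta\|\le1,\qquad \|\psi_\theta-\psi_{\theta'}\|\le L\|\theta-\theta'\|_\infty^\alpha. \tag{1}$$
After normalization, this covers the linear, squared exponential (SE) and all Matérn kernels.

For $0<u\le1$, a grid partitions $\Theta$ into at most $N(u)=(2L/u)^{d/\alpha}$ cells, within each of which $\|\psi_\theta-\psi_{\theta'}\|\le u$. By Dudley's entropy bound, a prior sample $\hat f$ has a continuous version, and
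$$W:=\mathbb E\max_\theta\,(m-\hat f)(\theta)\le C\sqrt{(d/\alpha)\log(2L)}. \tag{2}$$

At time $t$ we observe $(\theta_t,y_t)$. The likelihood is Gaussian with variance $\lambda^{-1}>0$. The posterior $p_t$ has mean $\mu_t$, covariance $k_t$ and standard deviation $\sigma_t$. Define
$$v_t^2=\sigma_{t-1}^2(\theta_t)+\lambda^{-1},\quad z_t=\frac{y_t-\mu_{t-1}(\theta_t)}{v_t},\quad b_t=\frac{k_{t-1}(\cdot,\theta_t)}{v_t},\quad \rho_t=\frac{\sigma_{t-1}(\theta_t)}{v_t}.$$
Then $|b_t|\le\rho_t\sigma_{t-1}\le\rho_t<1$. With $A_t=I+\lambda\sum_{i\le t}\psi_{\theta_i}\otimes\psi_{\theta_i}$, the standard posterior formulas read
$$\mu_t=\mu_{t-1}+z_tb_t,\qquad k_t=k_{t-1}-b_t\otimes b_t,\qquad k_t(\theta,\theta')=\langle\psi_\theta,A_t^{-1}\psi_{\theta'}\rangle. \tag{3}$$

In the *Bayesian setting*, $f$ is drawn from the prior, and $y_t$ equals $f(\theta_t)$ plus independent $\mathcal N(0,\lambda^{-1})$ noise. An *acquisition rule* is any measurable, possibly randomized choice of $\theta_t$ from the past. Let $\mathcal F_t$ be the history through round $t$, and let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $\theta_t$. Given $\mathcal G_t$, the variable $z_t$ is standard normal. An initial design can be absorbed into the prior, because conditioning preserves (1).

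Write $f^*=\min f$. Let $\theta^*$ be the lexicographically largest minimizer and $\pi_t$ its posterior law. *Thompson sampling* draws $\theta_t$ from $\pi_{t-1}$. The Bayesian cumulative regret is $\mathrm{BCR}_n=\mathbb E\sum_{t\le n}(f(\theta_t)-f^*)$.

Throughout, $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. The constants $C,c>0$ are absolute unless stated otherwise. The notation $O(\cdot)$ may hide dependence on the prior and on $\lambda$, and $\tilde O(\cdot)$ also hides logarithms.

## 3 EXISTING STOPPING CRITERIA FOR BAYESIAN OPTIMIZATION

Nguyen et al. (2017) compare the expected improvement with a threshold. Makarova et al. (2022) use a difference of confidence bounds, $\kappa_t=\min_{i\le t}\mathrm{UCB}(\theta_i)-\min_\theta\mathrm{LCB}(\theta)$.

Ishibashi et al. (2023) is the closest work. Their Theorem 1 bounds the gap by $\kappa_{t-1}\sqrt{D_{\rm KL}[p_t\|p_{t-1}]/2}$ plus two terms that concern the best evaluated point. Their Theorem 2 shows that this bound vanishes with high probability under GP-LCB. It assumes differentiable sample paths, bounded $\kappa_t$, and a best point that eventually stops changing.

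As printed, their Theorem 1 needs a tail term, because it applies Pinsker's inequality to a functional that is bounded only with high probability. For example, take $\Theta=\{0,1\}$, $k(\theta,\theta')=\theta\theta'$ and $m(\theta)=\beta^{1/2}\theta$, where $\beta^{1/2}$ is the confidence multiplier. Evaluate $0$ and then $1$. Here $\kappa_1=0$, so their bound is zero with probability above $1/2$, whereas the gap is almost surely positive. We do not use that theorem.

Wilson (2024) estimates the probability of near-optimality from posterior samples and proves termination when the queries are dense. Q. Xie et al. (2026) bound the cost-adjusted regret and the stopping time of a rule matched to two acquisition functions. Wang et al. (2026) tighten regret certificates for GP-UCB. Takeno and Iwazaki (2026) prove $\tilde O(\sqrt T)$ high-probability regret for Thompson sampling with SE kernels and Matérn kernels of smoothness $\nu>2$. These works concern quantities other than the gap. To our knowledge, no rate or lower bound for the gap was previously available.

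## 4 PROPOSED STOPPING CRITERION

Let $M_t=\mathbb E_{\hat f\sim p_t}[\min\hat f]$. The expected minimum simple regret is $R_t=M_t-f^*$, and the gap is
$$\Delta R_t=|R_t-R_{t-1}|=|M_t-M_{t-1}|.$$

### 4.1 Upper Bound of the Gap

We couple consecutive posteriors by the square-root update known from ensemble filtering (Whitaker and Hamill, 2002). Put $\eta_t=\rho_t/(1+\sqrt{1-\rho_t^2})$.

**Theorem 1.** *For all data,*
$$\Delta R_t\le B_t:=\|b_t\|_\infty\,\mathbb E_Z|z_t-\eta_tZ|\le\|\sigma_{t-1}\|_\infty\sqrt{2D_{\rm KL}[p_t\|p_{t-1}]}. \tag{4}$$
*For any given $\lambda$, $\sigma_{t-1}(\theta_t)$ and $z_t$, some Gaussian law $p_{t-1}$ on two points attains equality in the first inequality.*

*Proof.* Drop the index $t$ and put $\sigma=\sigma_{t-1}(\theta_t)$. The case $\rho=0$ is trivial. Otherwise let $s=\sqrt{1-\rho^2}$, so that $\rho\eta=1-s$.

For $\hat f\sim p_{t-1}$, put $\xi=(\hat f(\theta_t)-\mu_{t-1}(\theta_t))/\sigma$. Gaussian regression gives $\hat f=f^\perp+\xi b/\rho$ with $f^\perp$ independent of $\xi$. Define
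$$\hat f'=\hat f+(z-\eta\xi)b=f^\perp+(\rho z+s\xi)b/\rho. \tag{5}$$
This process has mean $\mu_{t-1}+zb$ and covariance $k_{t-1}-b\otimes b$, so its law is $p_t$. The first inequality follows from
$$|\min\hat f'-\min\hat f|\le\|b\|_\infty|z-\eta\xi|. \tag{6}$$

The two posteriors differ only in the law of $\xi$. Hence
$$2D_{\rm KL}[p_t\|p_{t-1}]=\rho^2z^2+s^2-1-2\log s\ge\rho^2z^2+(1-s)^2=\rho^2\,\mathbb E(z-\eta Z)^2,$$
which is a special case of Talagrand's (1996) transport inequality. Together with $|b|\le\rho\sigma_{t-1}$, this gives the second inequality.

For equality, let $\hat f$ take the values $\pm\sigma(\xi-z/\eta)$ and evaluate the first point. The map (5) multiplies both values by $s$. The gap is therefore $\sigma(1-s)\mathbb E|\xi-z/\eta|=B_t$. □

The bound is explicit, since $\mathbb E|z-\eta Z|=2\eta\phi(z/\eta)+z(2\Phi(z/\eta)-1)$. Its convergence needs none of the additional assumptions of Ishibashi et al.

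**Theorem 2.** *(a) In the Bayesian setting, $B_t\to0$ almost surely for every acquisition rule.*

*(b) Fix $Y>0$. Uniformly over all data with $T^{-1}\sum_{t\le T}(y_t-m(\theta_t))^2\le Y^2$, we have $\sum_{t\le T}B_t=o(T)$. Moreover,*
$$\sum_{t\le T}B_t=\begin{cases}O(\sqrt T)&\text{for SE, or Matérn with }\nu>d/2,\\ O(\sqrt T\log T)&\text{for Matérn with }\nu=d/2,\\ O(T^{d/(2\nu+d)})&\text{for Matérn with }\nu<d/2.\end{cases}$$

The proof is in Section A. By part (b), $B_t$ reaches every positive threshold on bounded data, even when the model is wrong.

### 4.2 Computing a Refined Upper Bound

The bound $B_t$ counts changes of the posterior everywhere, including regions that are unlikely to contain the minimizer. We remove this slack by posterior sampling, which Wilson (2024) uses for a different criterion.

Fix $\delta\in(0,1)$ and put
$$S_t^2=\|b_t\|_\infty^2(z_t^2+\eta_t^2),\qquad n_t=1+\lceil8S_t^2t^4\log(4t^2/\delta)\rceil.$$
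Draw $n_t$ independent pairs (5), and let $\bar D_t$ be the average of $\min\hat f'-\min\hat f$. Define
$$\Delta\hat R_t=\min\{B_t,\ |\bar D_t|+t^{-2}\}. \tag{7}$$

**Proposition 1.** *Given the past and $(\theta_t,y_t)$, with probability at least $1-\delta/(2t^2)$,*
$$\Delta R_t\le\Delta\hat R_t\le\Delta R_t+2t^{-2}. \tag{8}$$
*Thus (8) holds for all $t$ with probability at least $1-\delta$. The conditional mean of $\Delta\hat R_t$ is also at most $\Delta R_t+2t^{-2}$.*

*Proof.* Let $D$ be one sampled difference and $D'$ an independent copy. Then $\mathbb ED=M_t-M_{t-1}$. Symmetrization, convexity and (6) give
$$\mathbb Ee^{u(D-\mathbb ED)}\le\mathbb E\cosh(u(D-D'))\le\mathbb E\cosh(2uD)\le e^{2u^2S_t^2}.$$
By Chernoff's bound, $|\bar D_t-\mathbb ED|>t^{-2}$ has probability at most $\delta/(2t^2)$. The last claim follows from $\operatorname{Var}\bar D_t\le S_t^2/n_t\le t^{-4}$. □

On the event (8), our bound exceeds no other valid upper bound by more than $2t^{-2}$.

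**Algorithm 1** (input: a threshold $\varepsilon\in(0,1)$ and an acquisition rule). For $t=1,2,\dots$:

1. Select $\theta_t$, observe $y_t$, and update the posterior.
2. Compute $\Delta\hat R_t$ by (7).
3. If $\Delta\hat R_t\le\varepsilon$, stop and set $\tau_\varepsilon=t$.

### 4.3 Convergence Rate and Termination Time

We now work in the Bayesian setting. Put $V_T=\mathbb E\sum_{t\le T}\Delta R_t$. Proposition 1 gives $\mathbb E\sum_{t\le T}\Delta\hat R_t\le V_T+4$, so the following rates apply to both the gap and the criterion.

**Theorem 3.** *Let $T\ge2$.*

*(a) Every acquisition rule satisfies $V_T\le\sqrt T$.*

*(b) For every prior satisfying (1), Thompson sampling satisfies*
$$V_T\le C(\lambda^{1/2}+\lambda^{-1/2})\,\frac d\alpha\,\log(LT)\log^2T.$$

*(c) Every acquisition rule satisfies*
$$V_T\le C\Big(1+\lambda^{-1/2}+\max_{n\le T}\frac{\mathrm{BCR}_n}{\sqrt n}\Big)\log^2T.$$

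Part (a) is an elementary martingale estimate, which Section 5 shows to be attained. Part (b) is our main result, and its proof has two steps. First, up to a summable error, $M_t-M_{t-1}$ equals the change of the posterior mean averaged over $\pi_{t-1}$. Second, Thompson sampling has already measured this average well, except where $\pi_{t-1}$ places mass that its predecessors did not. Since $(\pi_t)$ is a martingale, an entropy bounds the total amount of such new mass. Sections B and C give the full proof.

Part (c) applies to GP-LCB, the rule studied by Ishibashi et al. Its regret is $\mathrm{BCR}_n=\tilde O(\sqrt n)$ for linear and SE kernels (Takeno et al., 2023) and for Matérn kernels with $\nu>2$ (*Posterior-Width UCB*, 2026, Proposition 5.10). Under the assumptions and confidence schedules of those papers, $V_T$ is therefore polylogarithmic.

**Theorem 4.** *(a) Every acquisition rule satisfies*
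$$\mathbb E\tau_\varepsilon\le C\varepsilon^{-2/3}+K_\varepsilon,$$
*where $K_\varepsilon=O(\log^{1+d/(2\alpha)}(e/\varepsilon))$ does not depend on the rule.*

*(b) If $V_T=O(\log^qT)$ for some $q\ge0$, then $\mathbb E\tau_\varepsilon=O(\varepsilon^{-1/2}\log^{q/2}(e/\varepsilon))$. For Thompson sampling this holds with $q=3$.*

The proof is in Section D.

### 4.4 Possible Limitation and Extension

A small gap indicates slow learning about $f^*$, but it does not certify a small simple regret. The exponents in Theorem 4 also reflect the fact that a single gap can be small by chance. To guard against this, one can threshold the running average of $\Delta\hat R_t$. By Markov's inequality, that rule runs beyond time $T$ with probability at most $(V_T+4)/(\varepsilon T)$.

We keep the hyperparameters and the threshold fixed. The refinement (7) assumes exact sampling and minimization of posterior paths, and we have not optimized $n_t$. Theorems 1 and 2 need no sampling.

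## 5 OPTIMALITY RESULTS

The next theorem concerns the exact gap, so it constrains every valid upper bound. Here $c$ may depend on the prior and $\lambda$, and $T$ is sufficiently large.

**Theorem 5.** *In (a) and (b), let $\Theta=[0,1]^d$ and $m=0$.*

*(a) For every Matérn kernel, some data with $|y_t|\le1$ give $\sum_{t\le T}\Delta R_t\ge cT^{d/(2\nu+d)}$. For SE, or Matérn with $\nu>1$, some such data give $\sum_{t\le T}\Delta R_t\ge c\sqrt T$.*

*(b) For SE, or Matérn with $\nu>1$, in the Bayesian setting, some acquisition rule depending on $T$ satisfies*
$$V_T\ge c\sqrt T,\qquad \Pr\Big(\min_{t\le T}\Delta R_t>cT^{-3/2}\Big)\ge c.$$

*(c) If $\min_{\theta,\theta'}k(\theta,\theta')>0$, as for SE and all Matérn kernels, Thompson sampling satisfies $V_T\ge c\log T$.*

*(d) For $k(\theta,\theta')=\theta\theta'$ on $[1/2,1]$, in the Bayesian setting, every acquisition rule satisfies $\Pr(\min_{t\le T}\Delta R_t>cT^{-2})\ge1/2$.*

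The proof is in Section E.

A valid upper bound cannot reach the threshold before the gap does. Hence (b) shows that Theorems 3(a) and 4(a) are optimal up to constants. Parts (c) and (d) show that Theorems 3(b) and 4(b) are optimal up to logarithmic factors.

Part (a) matches Theorem 2(b) up to constants, with two exceptions. A logarithmic factor remains at $\nu=d/2$, and we do not settle the case $d=1$, $1/2<\nu\le1$.

## 6 CONCLUSION

We have given upper bounds on the gap that converge for every acquisition function, at rates with optimal exponents. In the Bayesian setting, these exponents depend on neither the dimension nor the smoothness of the kernel. The exact power of $\log T$ under Thompson sampling, which lies between one and three in the worst case, remains open.

## A Proof of Theorem 2

We first count the informative evaluations.

**Lemma 1.** *For every design and $\rho\in(0,1)$, at most $K(\rho):=\lceil2/\rho^2\rceil N(\min\{1,\rho/\sqrt{2\lambda}\})$ rounds have $\rho_t>\rho$.*

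*Proof.* Suppose that $n$ earlier points satisfy $\|\psi_{\theta_i}-\psi_{\theta_t}\|\le u$. The posterior variance is the least mean squared prediction error when the design is held fixed. Predicting by the average of these $n$ centered observations gives
$$\rho_t^2\le\lambda\sigma_{t-1}^2(\theta_t)\le\lambda u^2+1/n. \tag{9}$$
With $u=\min\{1,\rho/\sqrt{2\lambda}\}$, only the first $\lceil2/\rho^2\rceil$ visits to a cell can have $\rho_t>\rho$. □

**Part (a).** We have $B_t\le\|\mu_t-\mu_{t-1}\|_\infty+\rho_t^2$, and Lemma 1 gives $\rho_t\to0$. Since $\mathbb E\|f\|_\infty<\infty$, the conditional expectations $\mu_t=\mathbb E[f\mid\mathcal F_t]$ converge almost surely in $C(\Theta)$. This use of Banach-space martingale convergence follows Bect et al. (2019).

**Part (b).** Constants here may depend on $k$, $d$ and $\lambda$. Let $\mathbf K$ be the Gram matrix and $\mathbf e=(y_t-m(\theta_t))_{t\le T}$. Cholesky factorization gives
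$$\sum_{t\le T}z_t^2=\mathbf e^\top(\mathbf K+\lambda^{-1}I)^{-1}\mathbf e\le\lambda TY^2.$$
Since $B_t\le\|b_t\|_\infty\sqrt{z_t^2+1}$, it follows that
$$\sum_{t\le T}B_t\le\Gamma\sqrt{(1+\lambda Y^2)T},\qquad \Gamma^2:=\sum_{t\le T}\|b_t\|_\infty^2. \tag{10}$$
Lemma 1 gives $\Gamma^2\le T\rho^2+K(\rho)$ for every $\rho$, which proves the $o(T)$ bound.

On $\mathbb R^d$, the Matérn Hilbert space is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm (Wendland, 2005, Corollary 10.13). The SE space embeds in every such space, so in that case we fix any $\nu>d/2$. Take the minimum-norm extension of $h\in\mathcal H$, multiply it by a smooth cutoff, and expand it in a Fourier series on a larger cube. The coefficients are linear in $h$ and satisfy
$$\sum_{n\in\mathbb Z^d}(1+|n|)^{2\nu+d}|\hat h(n)|^2\le C\|h\|^2.$$
Let $F_J$ retain the frequencies $|n|\le J:=T^{1/(2\nu+d)}$. By Cauchy–Schwarz, $\|h-F_Jh\|_\infty\le CJ^{-\nu}\|h\|$.

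By (3), $\sum_{t\le T}b_t\otimes b_t=I-A_T^{-1}$. This operator is dominated by both $I$ and $A_T-I$. The first domination gives
$$\sum_{t\le T}|\hat b_t(n)|^2\le C(1+|n|)^{-2\nu-d}.$$

Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $\ker F_J$. This subspace has codimension at most $CJ^d$, and $\|\Pi\psi_\theta\|\le CJ^{-\nu}$. Using the second domination on this subspace and the first on its complement, we obtain
$$\sum_{t\le T}\|b_t\|^2=\operatorname{tr}(I-A_T^{-1})\le C\lambda TJ^{-2\nu}+CJ^d\le CJ^d.$$
Minkowski's inequality now yields
$$\Gamma\le C\sum_{|n|\le J}(1+|n|)^{-\nu-d/2}+CJ^{d/2-\nu}.$$
This is $O(1)$, $O(\log T)$ and $O(J^{d/2-\nu})$ in the three cases. Substituting into (10) completes the proof. □

## B The gap as a function of the new observation

As in knowledge-gradient calculations (Frazier et al., 2009), we condition on $\mathcal G_t$ and vary $z_t$. If $\rho_t=0$, set $G_t=0$, and all claims of this section are trivial. Otherwise, in the notation of Theorem 1, put
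$$H(u)=\mathbb E\min(f^\perp+ub/\rho),\qquad G_t(z)=\mathbb EH(\rho z+sZ)-\mathbb EH(Z).$$
By (5), $M_t-M_{t-1}=G_t(z_t)$. The function $H$ is concave and $1$-Lipschitz. Hence $G_t$ is smooth, concave and $\rho_t$-Lipschitz, and $\mathbb EG_t(Z)=0$. Define
$$g_t=\mathbb E_Z|G_t(Z)|,\qquad a_t=\mathbb E_ZG_t'(Z),\qquad r_t=-\mathbb E_ZG_t''(Z)\ge0.$$
Thus $g_t=\mathbb E[\Delta R_t\mid\mathcal G_t]$.

**Lemma 2.** *For every acquisition rule,*
$$a_t=\int b_t\,d\pi_{t-1},\qquad \mathbb E\sum_{t\ge1}r_t\le W,$$
$$0\le G_t(0)\le r_t,\qquad \mathbb E_Z|G_t(Z)-a_tZ|\le3r_t.$$

*Proof.* If $\hat f$ is a posterior sample for the value $z$, then $\hat f+(z'-z)b_t$ is one for $z'$. Evaluating the latter at the minimizer of $\hat f$ shows that $\int b_t\,d\pi_t$ is a supergradient of $G_t$ at $z_t$. Therefore
$$G_t'(z_t)=\mathbb E[b_t(\theta^*)\mid\mathcal F_t]. \tag{11}$$
The tower property gives the formula for $a_t$.

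By Gaussian integration by parts, (11) and (3),
$$r_t=-\mathbb E[z_tG_t'(z_t)\mid\mathcal G_t]=\mathbb E[\mu_{t-1}(\theta^*)-\mu_t(\theta^*)\mid\mathcal G_t].$$
The expectations telescope, so Jensen's inequality gives $\mathbb E\sum_{t\le T}r_t\le\mathbb E\max(m-\mu_T)\le W$.

Put $\omega=-G_t''$ and $Q(z)=\int_0^z(z-u)\omega(u)\,du\ge0$. Then $G_t(z)=G_t(0)+G_t'(0)z-Q(z)$. By Fubini's theorem,
$$G_t(0)=\mathbb EQ(Z)=\int\mathbb E(Z-|u|)^+\,\omega(u)\,du\le\int\phi\,\omega=r_t,$$
$$|a_t-G_t'(0)|\le\int\Phi(-|u|)\,\omega(u)\,du\le\sqrt{\pi/2}\;r_t.$$
Thus each term of $G_t(0)+(G_t'(0)-a_t)Z-Q(Z)$ has mean absolute value at most $r_t$. □

**Lemma 3.** *Let $0<\varepsilon\le1$ and $\rho(\varepsilon)=(200\log(e/\varepsilon))^{-1/2}$.*

*(a) $a_t^2\le3\rho_tg_t$.*

*(b) $\Pr(\Delta R_t\le\varepsilon\mid\mathcal G_t)\le16\varepsilon/g_t$.*

*(c) If $\rho_t\le\rho(\varepsilon)$, then $\Pr(\Delta R_t\le\varepsilon\mid\mathcal G_t)\ge c\min\{1,\varepsilon/g_t\}$.*

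*Proof.* Drop the index $t$. We may assume $g>0$.

(a) We have $a=\mathbb E[ZG(Z)]$ and $|G(z)|\le\rho(1+|z|)$. By Cauchy–Schwarz, $a^2\le g\,\mathbb E[Z^2|G(Z)|]\le3\rho g$.

(b) We may assume $g>4\varepsilon$. If $|G(z)|\le\varepsilon$, the tangent line at $z$ gives
$$g/2=\mathbb EG(Z)^+\le\varepsilon+|G'(z)|(1+|z|).$$
Since $(1+|z|)\phi(z)\le1$, it follows that $\phi(z)\le4|G'(z)|/g$. The function $G$ has at most two monotone pieces, so $\int_{\{|G|\le\varepsilon\}}|G'|\le4\varepsilon$. This proves (b).

(c) The interior gradient estimate for concave functions (Evans and Gariepy, 1992, §6.3) gives
$$\sup_{[-9,9]}|G'|\le C\int_{-18}^{18}|G|\le Cg.$$
If $G$ has a zero in $[-8,8]$, then $|G|\le\varepsilon$ within distance $\min\{1,\varepsilon/(Cg)\}$ of it, and the claim follows.

Otherwise $G>0$ on $[-8,8]$, because $G(0)\ge0$. Concavity then gives $G\le2G(0)\le2r$ on this interval. Consequently $G'(-4)\le r/2$ and $G'(4)\ge-r/2$, so some $z_0\in[-4,4]$ has $\omega(z_0)\le r/8$.

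The measure $\zeta=-H''$ is nonnegative and has mass at most $2$, and
$$\omega(z)=\rho^2\int\frac1s\,\phi\Big(\frac{u-\rho z}s\Big)\zeta(du),\qquad r=\rho^2\int\phi(u)\,\zeta(du).$$
Put $U=\sqrt{2\log(e/\varepsilon)}$, so that $\rho U\le1/10$ and $\rho^2\le1/200$. For $|u|\le U$,
$$\log\frac{s\,\phi(u)}{\phi((u-\rho z_0)/s)}\le\frac{\rho^2u^2-2\rho uz_0+\rho^2z_0^2}{2s^2}\le\frac{0.89}{1.99}<\log2.$$
Hence $r\le2\omega(z_0)+2\rho^2\phi(U)\le r/4+\varepsilon/4$. It follows that $0<G\le2r\le\varepsilon$ on $[-8,8]$, which proves the claim in this case too. □

## C Proof of Theorem 3

### C.1 Parts (a) and (c)

The sequence $M_t=\mathbb E[f^*\mid\mathcal F_t]$ is a martingale. By the Gaussian Poincaré inequality, the variance of the minimum of a GP is at most its largest pointwise variance. Therefore
$$\mathbb E\Big[\sum_{t>n}\Delta R_t^2\,\Big|\,\mathcal F_n\Big]\le\operatorname{Var}(f^*\mid\mathcal F_n)\le1. \tag{12}$$
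Part (a) follows by Cauchy–Schwarz.

For (c), let $\bar y_n$ be the average of the first $n$ observations. Then
$$e_n:=\mathbb E|f^*-M_n|\le2\,\mathbb E|f^*-\bar y_n|\le2\,\mathrm{BCR}_n/n+2(\lambda n)^{-1/2}.$$
The square function $S$ of any martingale $X$ satisfies $x\Pr(S>x)\le3\sup_t\mathbb E|X_t|$ (Burkholder, 1973, Theorem 3.1). For $S=(\sum_{t>n}\Delta R_t^2)^{1/2}$, this and (12) give $\Pr(S>x)\le\min\{1,3e_n/x,x^{-2}\}$.

Split the tail integral at $n^{-1/2}$ and $n^{1/2}$ to obtain
$$\mathbb E\sum_{n<t\le2n}\Delta R_t\le\sqrt n\,\mathbb ES\le2+3\sqrt n\,e_n\log n.$$
Summing over $n=1,2,4,\dots$ below $T$, and using $V_1\le1$, proves (c). □

### C.2 Part (b)

Define
$$h_t=\int k_{t-1}(\cdot,\theta)\,\pi_{t-1}(d\theta),\qquad \ell_t=\int|h_t|\,d\pi_{t-1}\le1.$$
By (3),
$$\langle h,A_{t-1}h_t\rangle=\int h\,d\pi_{t-1}\quad\text{for all }h\in\mathcal H. \tag{13}$$
In particular, $\|h_t\|^2\le\langle h_t,A_{t-1}h_t\rangle\le\ell_t$. Since $a_t=h_t(\theta_t)/v_t$ and $\theta_t\sim\pi_{t-1}$, Lemma 2 gives
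$$V_T\le3W+\sqrt\lambda\sum_{t\le T}\mathbb E\ell_t. \tag{14}$$

Partition $\Theta$ at scale $u=T^{-1/2}$. Choose a representative $x_j$ of each cell $j$, and write $[\theta]$ for the representative of $\theta$. Then
$$|h(\theta)-h([\theta])|\le T^{-1/2}\|h\|. \tag{15}$$
Let $q_t(j)$ be the mass of cell $j$ under $\pi_{t-1}$. With the convention $0/0=0$, put
$$Q_t(j)=\sum_{i\le t}q_i(j),\qquad U_t=\sum_j\frac{q_t(j)^2}{Q_t(j)}.$$

The first lemma compares the realized design with its conditional expectation. It uses the trace device of Hsu et al. (2012).

**Lemma 4.** *Let $\Lambda=2\log(2T)$ and $\Lambda'=4/\lambda+2\Lambda+5$. For each $t\le T$, with probability at least $1-1/T$,*
$$\sum_jQ_t(j)h(x_j)^2\le\Lambda'\langle h,A_{t-1}h\rangle\quad\text{for all }h\in\mathcal H.$$

*Proof.* Work on the finite-dimensional span of the $\psi_{x_j}$. Put
$$X_i=\psi_{[\theta_i]}\otimes\psi_{[\theta_i]},\qquad \bar X_i=\mathbb E[X_i\mid\mathcal F_{i-1}],\qquad Y=\sum_{i<t}(\bar X_i/2-X_i).$$
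Since $0\preceq X_i\preceq I$ and $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\mathbb E[e^{-X_i}\mid\mathcal F_{i-1}]\preceq-\bar X_i/2$.

For symmetric matrices with $B$ fixed, $\mathbb E\operatorname{tr}e^{B+X}\le\operatorname{tr}e^{B+\log\mathbb Ee^X}$ (Tropp, 2012, Corollary 3.3). Applying this conditionally at each step gives $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}I$. Hence
$$\mathbb E\operatorname{tr}(e^Y-I-Y)\le-\mathbb E\operatorname{tr}Y\le T/2.$$
The function $e^x-1-x$ is nonnegative, and it is at least $2T^2$ for $x\ge\Lambda$. By Markov's inequality, $Y\preceq\Lambda I$ with probability at least $1-1/T$.

On this event, bounding the term $i=t$ by $\|h\|^2$ gives
$$\sum_jQ_t(j)h(x_j)^2\le2\sum_{i<t}h([\theta_i])^2+(2\Lambda+1)\|h\|^2.$$
This extends to all of $\mathcal H$ by orthogonal projection. By (15), the right side is at most $4\sum_{i<t}h(\theta_i)^2+(2\Lambda+5)\|h\|^2$, which proves the claim. □

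The deterministic step of the next proof is the coverability argument of T. Xie et al. (2023). The martingale property then converts coverability into the entropy of the minimizer, the complexity measure of Russo and Van Roy (2016).

**Lemma 5.** $\mathbb E\sum_{t\le T}U_t\le(1+\log T)\big(1+\log N(T^{-1/2})\big)$.

*Proof.* Fix a cell, drop $j$, and put $q^*=\max_{t\le T}q_t$. For $x\in(Q_{t-1},Q_t]$ we have $q_t/Q_t\le\min\{1,q^*/x\}$. Since $Q_T\le Tq^*$,
$$\sum_{t\le T}\frac{q_t^2}{Q_t}\le\int_0^{Tq^*}\min\{1,q^*/x\}\,dx=q^*(1+\log T).$$
The sequence $(q_t)$ is a $[0,1]$-valued martingale with deterministic first term. Doob's maximal inequality gives
$$\mathbb Eq^*\le\int_0^1\min\{1,q_1/x\}\,dx=q_1+q_1\log(1/q_1).$$
Sum over the cells, and bound the entropy by the logarithm of their number. □

The event in Lemma 4 covers all $h$, so it applies to the data-dependent function $h_t$. On that event, (15), Cauchy–Schwarz and (13) give
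$$\ell_t\le\sum_jq_t(j)|h_t(x_j)|+T^{-1/2}\|h_t\|\le\sqrt{\Lambda'U_t\ell_t}+\sqrt{\ell_t/T}.$$
Thus $\ell_t\le2\Lambda'U_t+2/T$ on the event, and $\ell_t\le1$ outside it. Taking expectations and using Lemma 5,
$$\sum_{t\le T}\mathbb E\ell_t\le3+2\Lambda'(1+\log T)\Big(1+\frac d\alpha\log(2L\sqrt T)\Big).$$
Combining this with (14) and (2) proves (b). □

## D Proof of Theorem 4

Write $\tau=\tau_\varepsilon$ and put $K_\varepsilon=K(\rho(\varepsilon/2))$, which has the stated order. Call round $t$ *regular* if $t^2\ge4/\varepsilon$ and $\rho_t\le\rho(\varepsilon/2)$. By Lemma 1, at most $K_\varepsilon+2\varepsilon^{-1/2}$ rounds are irregular.

Fix $x\ge\varepsilon$. Let $E_t\in\mathcal G_t$ be the event that $t\le\tau$, that round $t$ is regular, and that $g_t\le x$. On $E_t$, Proposition 1 and Lemma 3(c) give
$$\Pr(\tau=t\mid\mathcal G_t)\ge\tfrac12\Pr(\Delta R_t\le\varepsilon/2\mid\mathcal G_t)\ge c\varepsilon/x.$$
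Since $\sum_t\Pr(\tau=t)\le1$, we have $\sum_t\Pr(E_t)\le Cx/\varepsilon$. Therefore
$$\mathbb E\min\{\tau,T\}\le K_\varepsilon+2\varepsilon^{-1/2}+Cx/\varepsilon+\mathbb E\#\{t\le T:g_t>x\}. \tag{16}$$
By (12), the last term is at most $x^{-2}$. Taking $x=\varepsilon^{1/3}$ and letting $T\to\infty$ proves (a).

For (b), let $T$ be the bound in (a), rounded up. The same argument applies conditionally on $\mathcal F_T$, because (12) does. It gives $\mathbb E[\tau-T\mid\mathcal F_T]\le T$ on $\{\tau>T\}$. Hence
$$\mathbb E\tau\le\mathbb E\min\{\tau,T\}+T\Pr(\tau>T)\le2\,\mathbb E\min\{\tau,T\}.$$
The last term of (16) is also at most $V_T/x$. Choosing $x=\sqrt{\varepsilon(1+V_T)}$ yields
$$\mathbb E\tau\le2K_\varepsilon+C\sqrt{(1+V_T)/\varepsilon}.$$
Since $\log T=O(\log(e/\varepsilon))$, this proves (b). □

## E Proof of Theorem 5

Constants in this section may depend on the prior and $\lambda$.

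**Two nearby points.** Let $k$ be SE, or Matérn with $\nu>1$, so that (1) holds with $\alpha=1$. Let $e_1$ be the first coordinate vector. For small $w>0$, put $x_0=0$ and $x_1=we_1$. Under the prior, define
$$D=\frac{f(x_1)-f(x_0)}w,\qquad \chi_w(\theta)=\operatorname{Cov}(f(\theta),D).$$
Then $\operatorname{Var}D\le L^2$ and $|\chi_w|\le L$. By stationarity, $D$ is independent of $f(x_0)+f(x_1)$.

The radial profile of $k$ is continuously differentiable, with a derivative that vanishes at zero and is negative elsewhere. Thus, as $w\to0$, $\chi_w$ converges pointwise to a nonnegative function that is positive wherever the first coordinate is positive.

**Part (a).** For the second claim, put $n=\lfloor T/2\rfloor$ and $w=n^{-1/2}$. Observe $+1$ at $x_0$ and $-1$ at $x_1$, each $n$ times. Under the model, the sum and the difference of the two sample means are independent. Conditioning on both gives
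$$M_{2n}\le\mu_{2n}(e_1)=-\frac{2\sqrt n\,\chi_w(e_1)}{\operatorname{Var}D+2/\lambda}\le-c\sqrt T.$$
The claim follows because the gaps sum to at least $M_0-M_{2n}$.

For the first claim, let $k$ be any Matérn kernel. By (3), $\sigma_t^2(x)=\sup_hh(x)^2/\langle h,A_th\rangle$. A smooth bump of height one and radius $w\le1$ has squared norm at most $Cw^{-2\nu}$. Hence $\sigma_t^2(x)\ge cw^{2\nu}$ whenever $x$ is at distance at least $w$ from all earlier points.

Suppose that $\mu_t\equiv0$, and observe $-1$ at such a point $n=\lceil w^{-2\nu}\rceil$ times. The mean at $x$ becomes
$$-\frac{n\lambda\sigma_t^2(x)}{1+n\lambda\sigma_t^2(x)}\le-c_0,$$
where $c_0>0$ depends on neither $w$ nor the design. Thus $M_{t+n}\le-c_0$. Observing $+1$ at $x$ another $n$ times restores the zero mean.

Begin with a fixed finite design, with zero responses, for which the expected minimum is at least $-c_0/2$. Such a design exists. Indeed, if each point of a countable dense set is visited infinitely often, martingale convergence gives $\mathbb E\|f-\mu_t\|_\infty\to0$, and $f-\mu_t$ has the law of the centered posterior. Later observations only reduce the covariance. By Jensen's inequality, $M_t\ge-c_0/2$ at every later time with $\mu_t\equiv0$.

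Now apply the block of $2n$ observations at each of order $w^{-d}$ grid points that are $w$-separated from one another and from the initial design. Each block contributes at least $c_0/2$ to the sum of gaps. With $w=CT^{-1/(2\nu+d)}$, all blocks fit into $T$ rounds, which proves the claim.

**Part (b).** By reflection symmetry, the first coordinate of $\theta^*$ is at least $1/2$ with probability at least $1/2$. By dominated convergence, there is $\gamma>0$ such that $\mathbb E\chi_w(\theta^*)\ge4\gamma$ for all small $w$. Take $w=2\gamma/(L^2\sqrt{\lambda T})$. In each round, evaluate whichever of $x_0,x_1$ has the larger value of $|h_t|$, with $h_t$ as in Section C.2.

The martingale $X_t=\int\chi_w\,d\pi_t$ is bounded by $L$ and starts at $4\gamma$ or more. By optional stopping, the event $E=\{X_t>2\gamma\text{ for all }t<T\}$ has probability at least $2\gamma/L$.

Write $\operatorname{Var}_t$ and $\operatorname{Cov}_t$ for posterior moments. Given $f(x_0)+f(x_1)$, each observation adds $\lambda w^2/4$ to the precision of $D$. Hence, for $t\le T$,
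$$\operatorname{Var}D-\operatorname{Var}_tD\le L^4\lambda Tw^2/4=\gamma^2.$$
The kernel $k-k_t$ is positive semidefinite with diagonal at most one. By Cauchy–Schwarz, $|\operatorname{Cov}_t(f(\theta),D)-\chi_w(\theta)|\le\gamma$ for all $\theta$.

On $\{X_{t-1}>2\gamma\}$ we therefore have $h_t(x_1)-h_t(x_0)\ge w\gamma$, and so $|a_t|\ge c/\sqrt T$. Inequality (9) gives $\rho_t^2\le C/t$. By Lemma 3(a), $g_t\ge c\sqrt t/T$ on this $\mathcal F_{t-1}$-measurable event. Summing over $t$ gives $V_T\ge c\sqrt T$.

Moreover, Lemma 3(b) gives
$$\Pr\Big(E,\ \min_{t\le T}\Delta R_t\le\varepsilon\Big)\le C\varepsilon T\sum_{t\le T}t^{-1/2}\le C\varepsilon T^{3/2}.$$
This is at most $\gamma/L$ when $\varepsilon=cT^{-3/2}$ with $c$ small, which proves the second inequality.

**Part (c).** Apply (13) with $h=\psi_{\theta'}$ for any fixed $\theta'$. By Cauchy–Schwarz,
$$\ell_t\ge\langle h_t,A_{t-1}h_t\rangle\ge\frac{(\int h\,d\pi_{t-1})^2}{\langle h,A_{t-1}h\rangle}\ge\frac{(\min k)^2}{1+\lambda t}.$$
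Since $v_t^2\le1+\lambda^{-1}$, Lemma 2 gives $V_T\ge c\sum_{t\le T}\mathbb E\ell_t-3W\ge c\log T$ for large $T$.

**Part (d).** Here $k_{t-1}(\theta,\theta')=\theta\theta'/(1+\lambda\sum_{i<t}\theta_i^2)$, so $b_t\ge c/t$ everywhere. By (11), $G_t'\ge c/t$. Hence $\Pr(\Delta R_t\le\varepsilon)\le C\varepsilon t$, and a union bound over $t\le T$ completes the proof. □
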